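# Deformed Laplacians and the limits of Cheeger inequalities over matrix groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deformed Laplacian can be attached to a weighted graph whose edges carry matrices from any group. We determine the connected closed matrix groups for which it, or any other efficiently computable quantity, controls the frustration of the synchronization problem. Here the frustration is the least mean squared residual in an invariant Riemannian metric. For the product of a compact group and a vector group, a Cheeger inequality holds with constants depending on the group alone. For every other group and every $\epsilon\in(0,1)$, it is NP-hard to distinguish frustration at most $\epsilon$ from frustration at least $1/\epsilon$, so that no such inequality exists unless P = NP. Furthermore, for $SE(d)$ with $d\ge2$ and for all groups of exponential growth, a gap between $\epsilon$ and a fixed constant remains hard when the matrices lie in any prescribed neighbourhood of the identity. For exponential growth, this last result relies on the NP-hardness of Unique Games.

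## 1. Introduction

Synchronization consists in assigning a group element to each node of a graph, given noisy measurements of their ratios along the edges. Fanuel and Suykens [1] phrased ranking as synchronization over the non-compact group of dilations. They obtained their dilation Laplacian, together with the magnetic and connection Laplacians, from a single deformed Laplacian defined for arbitrary invertible matrices. This paper asks for which groups that construction can come with a worst-case guarantee.

For $O(d)$, Bandeira, Singer and Spielman [2] proved a Cheeger inequality involving the spectral gap of the graph. For dilations, an inequality involving the number of nodes and the largest measurement is given in [1]. The question of a Cheeger inequality for general edge maps was raised by Hansen and Ghrist [3], and recent progress covers anisotropic Laplacians with orthogonal transport maps [4]. For rigid motions, there are guarantees for semidefinite, contraction and spectral methods under conditions on the noise or the graph [5, 6, 7]. A method for arbitrary matrix groups, evaluated empirically, appears in [8]. Exact optimization is known to be NP-hard already for rotations (see [8]). This does not separate the groups, since it is compatible with a Cheeger inequality.

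A Cheeger inequality says that a computable quantity is small if and only if the data are nearly consistent. We require it to be independent of the size and of the spectral gap of the graph, and we consider two versions.

- *Criterion 1.* The inequality depends only on the group.
- *Criterion 2.* It may also depend on a bound for the edge matrices.

Criterion 1 is settled here for all connected closed matrix groups. Unless P = NP, it is met exactly by the groups $K\times\mathbb R^p$ with $K$ compact. These are the connected groups with a bi-invariant metric [9]. Hence, the rotations and dilations of [1] are essentially the only possibilities. The statement is a continuous analogue of the classification of robustly solvable constraint problems [10]. We also show that the weaker Criterion 2 fails for rigid motions and, given the hardness of Unique Games, for every group of exponential growth.

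The frustration is defined in Section 2, and the dichotomy is stated in Section 3. Matrices close to the identity are treated in Section 4. All the proofs are collected in the Appendix.

## 2. Deformed Laplacians and synchronization

### 2.1. Preliminaries

Let $\Gamma$ be a connected closed subgroup of $GL_n(\mathbb R)$ with Lie algebra $\mathfrak g$. Complex matrices are covered by doubling $n$. We fix a left-invariant Riemannian distance $\mathrm d$ and write $|\gamma|=\mathrm d(1,\gamma)=|\gamma^{-1}|$. Two such distances differ by a bounded factor. Homomorphisms and right multiplications are Lipschitz, and
$$\|\gamma^{\pm1}\|\le e^{C|\gamma|}.\tag{1}$$
The letters $C,c$ denote positive constants depending only on $(\Gamma,\mathrm d)$.

A *network* is a graph $\mathcal G$ with $N$ nodes, symmetric positive edge weights $w_{ij}$, and a matrix $T_{[i,j]}\in\Gamma$ on each oriented edge. Its volume is $\mathrm{vol}(\mathcal G)=\sum_{i,j}w_{ij}$. The deformed Laplacian $\mathcal L_T$ of [1] has the quadratic form
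$$\langle v,\mathcal L_Tv\rangle=\frac12\sum_{i,j}w_{ij}\|T_{[j,i]}v_i-T_{[i,j]}v_j\|^2 .$$

### 2.2. Frustration and group potentials

**Definition 1 (Frustration).** The frustration of a network is
$$\eta=\inf_{v\in\Gamma^N}\frac1{\mathrm{vol}(\mathcal G)}\sum_{i,j}w_{ij}\,\big|T_{[j,i]}v_iv_j^{-1}T_{[i,j]}^{-1}\big|^2 .$$

A potential $v$ has zero residuals exactly when its columns lie in the kernel of $\mathcal L_T$. Up to constant factors, $\eta$ is the frustration constant of [2] for compact groups. For $SE(d)$, it is the pose-graph objective of [5] with equal weights on rotations and translations.

For dilations $T_{[i,j]}=e^{a_{ij}/2}$, $\eta$ is the mean squared residual of Hodgerank [11]. On a connected graph, the expansion in [1, Lemma 1] then gives
$$\eta=\frac{2N}{\mathrm{vol}(\mathcal G)}\lim_{g\to0}\frac{\lambda_0^{(g)}}{g^2},\tag{2}$$
where $\lambda_0^{(g)}$ is the least eigenvalue of the dilation Laplacian. At finite $g$, the Rayleigh quotient of [1] reweights the edges by the size of the potential. In Definition 1, every edge keeps its weight.

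It is convenient to put $x_i=v_i^{-1}$. An edge then has the residual $\mathrm d(x_iA,x_jA')$, where $A=T_{[j,i]}^{-1}$ and $A'=T_{[i,j]}^{-1}$ are called its *frames*. Its *cost* is its weight times its squared residual. The following operations change $\eta$ by at most a constant factor.

- Subdividing every edge into two edges with frames $(A,1)$ and $(A',1)$ divides $\eta$ by $4$. Hence, parallel edges may be allowed, and the results hold for the usual residuals $\mathrm d(x_iA,x_j)$.
- Weights may be rounded to rationals within a factor $2$.
- If $\Gamma'$ is a retract of $\Gamma$, a network over $\Gamma'$ may be regarded as a network over $\Gamma$.

### 2.3. Cheeger inequalities

A function $\Lambda\ge0$ of networks is *efficient* if it can be computed in polynomial time, to any fixed additive accuracy, when the weights are rational and the matrices come from any fixed finite set.

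**Definition 2 (Cheeger inequality).** A class of networks has a Cheeger inequality if there are an efficient $\Lambda$ and a nondecreasing $\varphi$, with $\varphi(t)\to0$ as $t\to0$, such that $\Lambda\le\varphi(\eta)$ and $\eta\le\varphi(\Lambda)$ on this class.

Let $\mathrm{Gap}(\epsilon,b)$ be the problem of distinguishing $\eta\le\epsilon$ from $\eta\ge b$. Given a Cheeger inequality and $b>0$, choose $t>0$ with $\varphi(t)<b$, and then $\epsilon>0$ with $\varphi(\epsilon)<t/2$. Computing $\Lambda$ within $t/4$ solves $\mathrm{Gap}(\epsilon,b)$. Therefore, hardness for a fixed $b$ and all $\epsilon$ excludes every $\Lambda$ and every $\varphi$.

## 3. A dichotomy for the frustration

Suppose first that $\Gamma\cong K\times\mathbb R^p$, with $K$ a compact group of unitary matrices. Let $\eta_1,\dots,\eta_p$ be the frustrations of the $p$ dilation components, which are least-squares values given by (2). With $\mathcal L_T$ the deformed Laplacian of the compact component, put
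$$\Lambda_K=\frac2{\mathrm{vol}(\mathcal G)}\min\{\mathrm{Tr}(\mathcal L_TP):P\succeq0,\ P_{ii}=I\},\qquad \Lambda=\Lambda_K+\eta_1+\dots+\eta_p .$$
By duality, $\Lambda_K$ is a multiple of the least eigenvalue of $\mathcal L_T$, maximized over traceless block-diagonal shifts. The function $\Lambda$ is efficient.

**Theorem 1 (Dichotomy).** *Let $\Gamma$ be a connected closed matrix group.*

*(i) If $\Gamma\cong K\times\mathbb R^p$ with $K$ compact, every network satisfies $c\Lambda\le\eta\le C(\Lambda+\sqrt\Lambda)$.*

*(ii) Otherwise, for every $\epsilon\in(0,1)$, there is a finite set $\mathcal T\subset\Gamma$ such that $\mathrm{Gap}(\epsilon,1/\epsilon)$ is NP-hard for networks with matrices in $\mathcal T$.*

Part (i) uses Gaussian and polar rounding as in [12]. The main content is part (ii), which starts from a structural fact.

**Lemma 1 (Three obstructions).** *If $\Gamma$ is not of the form $K\times\mathbb R^p$, one of the following holds.*

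- *(E) For some $H\in\mathfrak g$, $\mathrm{ad}\,H$ has an eigenvalue with non-zero real part.*
- *(R) $\Gamma$ acts continuously by isometries on some $\mathbb R^d$. Its image contains all translations and a non-trivial one-parameter group of rotations about $0$.*
- *(N) $\Gamma$ is the product of a compact group and a simply connected non-abelian nilpotent group.*

Condition (E) is equivalent to exponential volume growth [13].

In each case, two small networks will be built. A *gadget* is a network with a root, whose value is fixed to $1$, and terminals $z_1,\dots,z_r$. Nodes are denoted by their values. Given $h\in\Gamma$, the terminals are *Boolean* if one of them equals $h$ and all the others equal $1$.

**Proposition 1 (Adders and sparsifiers).** *Let $\Gamma$ satisfy (E) or (R), or be simply connected, nilpotent and non-abelian. There are a constant $C_0$ and, for every integer $L\ge1$, an element $h\in\Gamma$ and a function $u:\Gamma\to\mathbb R$ with the following property. For every $r$, there are two gadgets of total weight $o(1)$ such that, for every $B\ge1$:*

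- *(Adder) Boolean terminals extend to a potential of cost $o(1)$. Every potential of cost at most $B$ satisfies $\sum_\sigma u(z_\sigma)=1+o(1)$.*
- *(Sparsifier) Boolean terminals extend to a potential of cost at most $C_0+o(1)$. Every potential of cost at most $B$ satisfies $\sum_\sigma\min(1,|u(z_\sigma)|)^{2/3}\le C_0B+o(1)$.*

*Here $o(1)$ refers to $L\to\infty$ with $r$ and $B$ fixed.*

Intuitively, a distant frame makes an edge rigid in some directions and leaves it flexible in others, which is impossible for a bi-invariant metric. Three such joints add numbers. Sparsity comes either from the distortion of the metric or from the rank of a bilinear form. Synchronization then has to find sparse solutions of linear equations. This is hard by the Label Cover argument of Arora, Babai, Stern and Sweedyk [14].

## 4. Weak coupling

The set $\mathcal T$ in Theorem 1 depends on $\epsilon$, whereas the matrices $e^{ga_{ij}/2}$ of [1] are close to the identity for a weak coupling $g$. Our second result concerns this regime.

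**Theorem 2 (Hardness near the identity).** *Suppose that either*

*(a) $\Gamma$ satisfies (E), and Unique Games is NP-hard in the sense of Khot's conjecture [15]; or*

*(b) $\Gamma=SE(d)$ with $d\ge2$.*

*For every neighbourhood $\mathcal U$ of the identity, there are a finite set $\mathcal T\subset\mathcal U$ and a constant $b>0$ such that, for every $\epsilon\in(0,b)$, $\mathrm{Gap}(\epsilon,b)$ is NP-hard for networks with matrices in $\mathcal T$.*

A proof of Khot's conjecture is given in the recent preprint [16]. It is used only in part (a).

Distant frames cannot simply be replaced by long paths, since a path bends at a negligible cost. In (a), we use instead a random walk whose endpoints cannot be brought together by small residuals. This follows from a drift function in the spirit of Eskin and Margulis [17], and it is combined with the long code test of [18].

**Lemma 2 (Drift).** *Let $\Gamma$ satisfy (E). There are a closed connected unipotent subgroup $U$, an element $h$ such that conjugation by $h^t$ contracts $U$ exponentially, a finite set $S\subset U$, and a Lipschitz function $\beta:\Gamma\to[0,\infty)$ with $\beta(1)=0$, such that*
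$$\mathbb E_{a\in S}\,\beta(xah)\ge\beta(x)+1\quad\text{for all }x\in\Gamma .$$

In (b), geometric rigidity [19] turns grids into bars, and we use a gap version of Saxe's theorem on frameworks [20]. The consequences are summarized in Table 1.

| Group | Criterion 1 | Criterion 2 |
|---|---|---|
| $K\times\mathbb R^p$, e.g. $U(1)$, $SO(d)$, dilations, $\mathbb C^*$ | yes | yes |
| $SE(d)$ with $d\ge2$, and groups retracting onto it | no | no |
| Exponential growth, e.g. $SL_n(\mathbb R)$ and $GL_n(\mathbb C)$ with $n\ge2$, similarities | no | no, using [16] |
| All remaining groups, e.g. the Heisenberg group | no | not settled here |

*Table 1: Cheeger inequalities for connected closed matrix groups, assuming P ≠ NP.*

## 5. Conclusions

Although deformed Laplacians exist for all matrix groups, a Cheeger inequality for the least-squares frustration which depends only on the group is confined, among connected closed groups and unless P = NP, to compact groups, dilations and their products. For rigid motions, and for groups of exponential growth given [16], a weak coupling does not restore it. Guarantees for these groups must therefore use further information, such as a spectral gap or a noise model, or another loss function. Criterion 2 remains to be decided for the other groups of polynomial growth.

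## Appendix. Proofs of the main results

### A.1. Proof of Theorem 1(i)

With the product metric, $\eta=\eta_K+\sum_l\eta_l$. On $K$, the distance is equivalent to the Frobenius distance. The choice $P_{ij}=v_iv_j^*$ gives $\Lambda_K\le C\eta_K$.

Conversely, let $K\subset U(n)$ and write an optimal $P$ as $P_{ij}=V_iV_j^*$. Then $\Lambda_K$ is the weighted mean of $\delta_{ij}^2$, where $\delta_{ij}=\|T_{[j,i]}V_i-T_{[i,j]}V_j\|_F$. Let $\Xi$ be a standard complex Gaussian matrix with $n$ columns, and let $U_i$ be the unitary polar factor of $V_i\Xi$.

The polar factor commutes with left multiplication by unitary matrices. The factors of $Z$ and $Z'$ differ by at most $2\|Z-Z'\|_F/\sigma_{\min}(Z)$ [21]. Each $V_i\Xi$ is a standard complex Gaussian matrix, so $\mathbb E\,\sigma_{\min}^{-3/2}<\infty$ [22]. By Hölder's inequality,
$$\mathbb E\|T_{[j,i]}U_i-T_{[i,j]}U_j\|_F\le C\delta_{ij}.$$

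Choose $s>0$ such that the nearest-point projection onto $K$ is Lipschitz within distance $2s$ of $K$. Choose $Q_1,\dots,Q_M\in U(n)$ such that every $U\in U(n)$ has $\mathrm{dist}(UQ_k,K)\le s$ for some $k$. Draw $\varrho$ uniformly in $[s,2s]$. Let $\Pi(U)$ be the projection of $UQ_k$ for the first $k$ with $\mathrm{dist}(UQ_k,K)\le\varrho$.

We have $\Pi(TU)=T\Pi(U)$ for $T\in K$. Two matrices select different indices with probability at most $M\|U-U'\|_F/s$, so that $\mathbb E\|\Pi(U)-\Pi(U')\|_F\le C\|U-U'\|_F$. Since $K$ is bounded, the potential $v_i=\Pi(U_i)$ has expected squared residuals at most $C\delta_{ij}$. By Cauchy–Schwarz, $\eta_K\le C\sqrt{\Lambda_K}$. ∎

### A.2. Proof of Lemma 1

Assume that (E) fails. In a Levi decomposition $\mathfrak g=\mathfrak s\ltimes\mathfrak r$, the factor $\mathfrak s$ is then compact. The ideal $\mathfrak n=[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices. The reductive algebra $\mathfrak q=\mathfrak g/\mathfrak n=\mathfrak s\oplus\mathfrak z$, with centre $\mathfrak z$, acts on $M=\mathfrak n/[\mathfrak n,\mathfrak n]$.

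*Suppose that $M$ has a non-trivial composition factor.* The elements of $\mathfrak z$ and the Casimir element of $\mathfrak s$ are commuting endomorphisms of $M$, and they all vanish on an irreducible module only if it is trivial. Their Fitting decomposition shows that $M$ has a non-trivial irreducible quotient $F$.

A quotient of $\mathfrak g$ is thus an extension of $\mathfrak q$ by $F$. It splits because $H^2(\mathfrak q,F)=0$ [23]. Hence $\mathfrak g$ maps onto $F\rtimes\mathfrak k_0$, where $\mathfrak k_0\ne0$ is the image of $\mathfrak q$ in $\mathfrak{gl}(F)$. By Schur's lemma and the failure of (E), $\mathfrak z$ acts trivially or by real multiples of one complex structure. So $\mathfrak k_0$ preserves an inner product.

The corresponding connected group of isometries $F\rtimes K_0$ has trivial centre, and is therefore the adjoint group of $F\rtimes\mathfrak k_0$. The adjoint action of $\Gamma$ on this quotient algebra gives (R).

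*Suppose that all composition factors of $M$ are trivial.* The quotients of the lower central series of $\mathfrak n$ are quotients of tensor powers of $M$. Hence all composition factors of the $\mathfrak g$-module $\mathfrak r$ are trivial, so that $\mathfrak r$ is nilpotent and $[\mathfrak s,\mathfrak r]=0$.

The quotient of $\Gamma$ by its compact Levi subgroup is nilpotent, and has a central torus with simply connected quotient $\Gamma'$. The kernel $K$ of $\Gamma\to\Gamma'$ is compact and connected, with Lie algebra $\mathfrak s\oplus\mathfrak t$ and $\mathfrak t$ central. The matrices in $\mathfrak t$ are semisimple, so $\mathfrak t\cap\mathfrak n=0$. A complement of $\mathfrak t$ in $\mathfrak r$ containing $\mathfrak n$ is an ideal, and it integrates to a section of $\Gamma\to\Gamma'$. Thus $\Gamma\cong K\times\Gamma'$, and $\Gamma'$ is non-abelian by hypothesis. ∎

### A.3. Proof of Proposition 1

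An edge "with frame $A$" has frames $(A,A)$. Its residual is $|A^{-1}\gamma A|$, where $\gamma=x^{-1}x'$. An edge can be attached to $xF$ instead of $x$, for a constant $F$, by changing its frame. Implied constants may depend on $r$ and $B$.

**Step 1: the adder.** In Step 2, we construct elements $h,h'$, maps $\xi,\nu$ from $\Gamma$ to a fixed normed space, and a fixed linear form $f$. With $y=hh'^{-1}$, they satisfy $f(\xi(y)-\xi(1))=1$. We define
$$u(z)=f(\nu(z)-\nu(1)).$$
For $(k,\phi)$ equal to $(h,\xi)$, $(h',\xi+\nu)$ or $(y,\nu)$, we also construct a *$k$-link*. This is a bundle of edges between $x$ and $x'$, of total weight $o(1)$, with two properties.

- (L1) Its cost is $o(1)$ if $x^{-1}x'\in\{1,k,k^{-1}\}$.
- (L2) In a connected gadget made of a bounded number of links, cost at most $B$ implies $\phi(x')-\phi(x)=o(1)$.

The adder has the root $x_0=1$ and new nodes $x_\sigma,c_\sigma$ for $1\le\sigma\le r$. Join $c_\sigma$ to $x_{\sigma-1}$ by an $h$-link, to $x_\sigma$ by an $h'$-link, and to $z_\sigma$ by a $y$-link. Join each $x_\sigma$ to $x_0$ by a $y$-link. Finally, join $x_r$ to $x_0y$ by an $h$-link.

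If $z_\tau=h$ and the other terminals are $1$, put $x_\sigma=1$ for $\sigma<\tau$, $x_\sigma=y$ for $\sigma\ge\tau$, and $c_\sigma=x_{\sigma-1}z_\sigma$. Since $y^{-1}h=h'$, (L1) applies to every link. Conversely, at cost at most $B$, (L2) gives
$$\xi(x_\sigma)+\nu(1)=\xi(c_\sigma)+\nu(c_\sigma)+o(1)=\xi(x_{\sigma-1})+\nu(z_\sigma)+o(1).$$
Summing over $\sigma$ and applying $f$ yields $\sum_\sigma u(z_\sigma)=1+o(1)$.

**Step 2: the links.** Let $D$ be the real part of a matrix $H$, which acts by $\mathrm{Re}\,\mu$ on the generalized $\mu$-eigenspace of $H$. Let $X$ be nilpotent. For every matrix $M$ and $t\ge1$,
$$\|[D,M]\|\le Ce^{-ct}\max_\pm\|e^{\mp tH}Me^{\pm tH}\|,\tag{3}$$
$$\|[X,M]\|\le\frac Ct\max_{0\le j\le2n}\|e^{-jtX}Me^{jtX}\|.\tag{4}$$
For (3), split $M$ according to the sign of the eigenvalues of $\mathrm{ad}\,D$. For (4), apply Lagrange interpolation to the polynomial $s\mapsto e^{-stX}Me^{stX}$, whose derivative at $0$ is $-t[X,M]$.

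*Case (E).* Rescale $H$ so that the largest real part of an eigenvalue of $\mathrm{ad}\,H$ on $\mathfrak g$ is $1$. Let $W\subset\mathfrak g$ be spanned by the real and imaginary parts of a corresponding eigenvector. Then $[D,X]=X$ on $W$, so $W$ consists of nilpotent matrices. It is abelian, since the real part $2$ does not occur.

Fix $X\in W\setminus\{0\}$. The matrix $H'=e^{-X}He^X$ has real part $D+X$. Put
$$h=e^H,\qquad h'=e^{H'},\qquad\xi(x)=xDx^{-1},\qquad\nu(x)=xXx^{-1}.$$
Then $y=e^{X_1}$ with $X_1=X-hXh^{-1}\in W\setminus\{0\}$. Since $\xi(y)-\xi(1)=-X_1$, a suitable $f$ exists.

The $h$-link has frames $1,e^{\pm LH}$, and the $h'$-link has frames $1,e^{\pm LH'}$. The $y$-link has frames $\exp(je^LX)$ for $0\le j\le2n$. All weights are $1/L$. The frames of the $k$-link commute with $k$, which gives (L1). At cost at most $B$, all residuals and all $|x|$ are $O(\sqrt L)$. By (1), (3) and (4), the errors in (L2) are at most $e^{-cL+O(\sqrt L)}$.

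*Nilpotent case.* Realize $\Gamma$ by unipotent matrices. Let $\mathfrak g=\mathfrak g_1\supset\dots\supset\mathfrak g_s\ne0$ be its lower central series, with $s\ge2$. Choose $X\in\mathfrak g_{s-1}$ and $D\in\mathfrak g$ with $Z=[D,X]\neq0$, and $f$ with $f(Z)=1$. Let $\lambda=1$ if $s\ge3$, and $\lambda=L^2$ if $s=2$. Put
$$h=e^{\lambda D},\qquad h'=e^{\lambda(D+X)},\qquad \xi(x)=xDx^{-1}/\lambda,\qquad\nu(x)=xXx^{-1}/\lambda .$$
As $[\mathfrak g,X]$ is central, we have $y=\exp(-\lambda X-\lambda^2Z/2)$, $\xi(y)-\xi(1)=Z$ and $u(z)=f([\log z,X])/\lambda$.

The three links have frames $\exp(je^{\lambda L}Y)$, $0\le j\le2n$, with $Y=D$, $D+X$ and $X$ respectively. All weights are $1/(\lambda^2L)$. Since $|h|,|h'|,|y|=O(\lambda)$, (L1) holds. By (1) and (4), the errors in (L2) are at most $e^{-\lambda L+O(\lambda\sqrt L)}$.

*Case (R).* Let $R_x$ be the linear part of the isometry $x$. Choose $h$ fixing $0$ and a unit vector $e$ with $R_he=-e$. Let $A\in\Gamma$ act as the translation by $Le$, and put $h'=AhA^{-1}$. Then $y$ acts as the translation by $-2Le$. Define
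$$\xi(x)=(x\cdot0)/L,\qquad\nu(x)=R_xe,\qquad f=-\tfrac12\langle\,\cdot\,,e\rangle,$$
so that $(\xi+\nu)(x)=(x\cdot Le)/L$.

The $h$-link and the $h'$-link are single edges of weight $1/L$, with frames $1$ and $A$ respectively. The $y$-link has two edges of weight $w=L^{-1}(1+|y|)^{-2}$, with frames $1$ and $y^{\lceil1/w\rceil}$. Property (L1) is immediate. An edge with frame $F$ has residual at least $c\|xF\cdot0-x'F\cdot0\|$, which gives (L2).

**Step 3: the sparsifier in case (E) and for $s\ge3$.** In case (E), join the root to each $z_\sigma$ by edges of weight $L^{-2}$ with frames $\exp(je^LX)$, $0\le j\le2n$. Each frame is the conjugate by $e^{LH}$ of a bounded element, so it has length at most $CL$. Hence Boolean terminals cost at most $C$.

If the edges at $z_\sigma$ cost at most $c_1$, then (1) and (4) give $|u(z_\sigma)|\le Ce^{-L+C\sqrt{c_1}L}$. This is $o(1)$ for a small constant $c_1$. At most $B/c_1$ terminals have a larger cost.

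In the nilpotent case, we use the estimates [24]
$$\|\log\gamma\|\le C(1+|\gamma|)^s,\qquad|e^Y|\le C(1+\|Y\|)^{1/s}\quad(\gamma\in\Gamma,\ Y\in\mathfrak g_s).\tag{5}$$
For $s\ge3$, join the root to each $z_\sigma$ by two edges. The first has frame $1$ and weight $1/L$. The second has frame $\exp(L^sX)$ and weight $L^{-2}$, and its residual is $|z_\sigma\exp(L^s[\log z_\sigma,X])|$. By (5), Boolean terminals cost at most $C$.

At cost at most $B$, we have $|z_\sigma|=O(\sqrt L)$. Then (5) shows that $|u(z_\sigma)|^{2/s}$ is at most $C$ times the cost of the second edge, plus $o(1)$. This suffices, since $2/s\le2/3$.

**Step 4: the sparsifier in case (R) and for $s=2$.** We use two connections $P$ and $Q$ of weight $o(1)$. They satisfy (L1) for $h$ and for an element $k$, respectively. A *square* on $(z,z')$ is a new node $c$, joined to $z$ by $Q$ and to $z'$ by $P$.

Join the root to each $z_\sigma$ by $P$, and to new nodes $z'_1,\dots,z'_r$ by $Q$. Add a square on $(z_\sigma,z'_\rho)$ for all $\sigma\ne\rho$, and a square on each $(z_\sigma,z'_\sigma k^{-1})$.

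For Boolean terminals, put $z'_\sigma=k$ if $z_\sigma=h$, and $z'_\sigma=1$ otherwise. In each square, one of $z,z'$ equals $1$. The choice $c=zz'$ therefore gives total cost $o(1)$.

For the converse, we find a bilinear form, evaluated on vectors of fixed dimension $d_0$ attached to the nodes, whose values satisfy
$$\omega(z_\sigma,z'_\rho)=\delta_{\sigma\rho}\,u(z_\sigma)+o(1).\tag{6}$$
The matrix on the left has rank at most $d_0$. Hence all but $d_0$ of the numbers $u(z_\sigma)$ are $o(1)$, as required.

*Case (R).* Let $P$ be the $h$-link, $Q$ the $h'$-link, and $k=h'$. In each square, $\xi(z)=o(1)$ and $(\xi+\nu)(z')=e+o(1)$, since $k$ fixes $Le$. Therefore $\nu(c)=\nu(z)+\nu(z')-e+o(1)$. These four vectors have unit length, so
$$\langle\nu(z)-e,\nu(z')-e\rangle=o(1).$$
Since $\nu(z'_\sigma k^{-1})=-\nu(z'_\sigma)$, (6) holds with $\omega(z,z')=\frac14\langle\nu(z)-e,\nu(z')-e\rangle$.

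*Case $s=2$.* Let $k=e^{\lambda X}$. Choose maximal abelian subalgebras $\mathfrak a\ni D$ and $\mathfrak b\ni X$. Each is its own centralizer and contains $[\mathfrak g,\mathfrak g]$.

The connection $P$ is a path of $\lambda=L^2$ steps. Each step consists of edges of weight $L^{-3}$, with frames $1$ and $\exp(e^LY)$ for $Y$ in a basis of $\mathfrak a$. The connection $Q$ is defined in the same way from $\mathfrak b$. Steps equal to $e^{\pm D}$, respectively $e^{\pm X}$, give (L1).

At cost at most $B$, (5) shows that the logarithms of the steps of $P$ have norms summing to $O(L^3)$. It also shows that their brackets with each $Y$ are $O(L^3e^{-L})$. By the Baker–Campbell–Hausdorff formula, $\log(x^{-1}x')$ has norm $O(L^3)$ and lies in $\mathfrak a$ up to an exponentially small error. The same holds for $Q$ and $\mathfrak b$. All logarithms below are polynomially bounded in $L$, so such errors remain exponentially small and are omitted.

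In a square, write $z=e^a$, $z'=e^b$ and $c=ze^{b'}=z'e^{a'}$, with $a,a'\in\mathfrak a$ and $b,b'\in\mathfrak b$. Then
$$a+b'+\tfrac12[a,b']=b+a'+\tfrac12[b,a'].$$
Hence $b'-b\in\mathfrak a$ and $a'-a\in\mathfrak b$, so that $[a,b']=[a,b]=-[b,a']$. It follows that
$$[a,b]=(a'-a)-(b'-b)=O(L^3)=o(\lambda^2).$$
Since $\log(z'_\sigma k^{-1})=\log z'_\sigma-\lambda X$, (6) holds with $\omega(z,z')=f([\log z,\log z'])/\lambda^2$. ∎

### A.4. Proof of Theorem 1(ii)

By Lemma 1 and the remark on retracts, we may assume that Proposition 1 applies.

A Label Cover instance is a bipartite graph with a map $\pi:[m]\to[m]$ on each edge $(i,j)$. A labelling $\ell$ satisfies this edge if $\pi(\ell_i)=\ell_j$. For every $\delta>0$, there is an $m$ for which it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies a fraction less than $\delta$ of the edges [25, 26].

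Fix $B\ge1$. Choose $\theta\in(0,1)$ with $(C_0B+1)\theta^{1/3}<1/4$. Put $\kappa=(C_0B+1)\theta^{-2/3}$ and $\delta=1/(2\kappa^2)$, which determines $m$.

The network has a root and nodes $z_{i\sigma}$ for all vertices $i$ and labels $\sigma$. For each edge $(i,j,\pi)$, add a *block* consisting of a sparsifier on $(z_{i\sigma})_\sigma$, a sparsifier on $(z_{j\rho})_\rho$ and, for every $J\subset[m]$, an adder on
$$\{z_{i\sigma}:\pi(\sigma)\in J\}\cup\{z_{j\rho}:\rho\notin J\}.$$
Fix $L$ so large that the weight of a block and the sum of all its $o(1)$ terms are less than $1/2$. Add a pendant edge to bring the weight of each block to $\sqrt B$. The frames lie in a finite set independent of the instance. By left invariance, the root can be given the value $1$.

Given a satisfying labelling, put $z_{i\sigma}=h$ if $\sigma=\ell_i$, and $z_{i\sigma}=1$ otherwise. Every gadget has Boolean terminals, so $\eta\le(2C_0+1)/\sqrt B$.

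Conversely, suppose that $\eta<\sqrt B/2$. For some potential, at least half of the blocks then cost at most $B$. Put $J_i=\{\sigma:|u(z_{i\sigma})|\ge\theta\}$. In such a block, the sparsifiers give
$$|J_i|\le\kappa,\qquad\sum_{\sigma\notin J_i}|u(z_{i\sigma})|\le(C_0B+1)\theta^{1/3}<\tfrac14,$$
and likewise for $j$. If $\pi(J_i)\cap J_j$ were empty, the sum in the adder for $J=J_j$ would be less than $1/2$, which is impossible. Choosing each $\ell_i$ uniformly in $J_i$ therefore satisfies an expected fraction at least $\delta$ of the edges.

Thus $\mathrm{Gap}\big((2C_0+1)/\sqrt B,\sqrt B/2\big)$ is NP-hard for all large $B$. ∎

### A.5. Proof of Lemma 2

Choose $H$ such that $\mathrm{ad}\,H$ has an eigenvalue with negative real part. Write $\mathfrak g=\mathfrak u\oplus\mathfrak p$, where $\mathfrak u$ corresponds to the negative real parts and $\mathfrak p$ to the others. Split $\mathbb R^n=\bigoplus_\mu E_\mu$ according to the real parts of the eigenvalues of $H$. Then $\mathfrak u$ strictly lowers $\mu$, while $\mathfrak p$ does not lower it. Put $U=\exp\mathfrak u$.

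Let $\mu$ be the largest value with $\mathfrak uE_\mu\ne0$. Then $E_{>\mu}$ is a submodule. Let $F_0$ be the image of $E_\mu$ in $\mathbb R^n/E_{>\mu}$, and let $F\supsetneq F_0$ be the submodule which it generates. As $F_0$ is $\mathfrak p$-invariant, the Poincaré–Birkhoff–Witt theorem shows that $UF_0$ spans $F$.

Let $\rho$ be the action of $\Gamma$ on $F$, normalized to have determinant $1$, and put $\beta=\log\|\rho(\cdot)\|\ge0$. This function is Lipschitz. The real part $\mu$ exceeds the mean real part on $F$. Hence there are $c_1,C_1>0$ such that, for large $t$, $\rho(e^{tH})$ expands every vector of $F_0$ by at least $e^{c_1t}$, and $\|\rho(e^{-tH})\|\le e^{C_1t}$. Choose $\theta\in(0,1)$ with $(1-\theta)c_1>\theta C_1$.

For $Z\in\mathrm{End}(F)$ of norm $1$, the map $Y\mapsto Z\rho(e^Y)|_{F_0}$ is a non-zero polynomial on $\mathfrak u$ of bounded degree. By the Schwartz–Zippel lemma, there is a finite grid on which each of these maps vanishes at a fraction at most $\theta$ of the points. Let $S$ be the exponential of this grid. By compactness of the unit sphere, there is $c>0$ such that, for every $Z$, $\|Z\rho(a)|_{F_0}\|\ge c$ for a fraction at least $1-\theta$ of the $a\in S$. Therefore
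$$\mathbb E_a\log\|Z\rho(a)\rho(e^{tH})\|\ge\big((1-\theta)c_1-\theta C_1\big)t-C .$$
Take $h=e^{tH}$ with $t$ large, and $Z=\rho(x)/\|\rho(x)\|$. ∎

### A.6. Proof of Theorem 2(a)

In both parts of Theorem 2, it suffices to use frames $(A,1)$ with $A$ in some fixed finite set. Indeed, each $A$ is a product of a fixed number of elements of $\mathcal U\cap\mathcal U^{-1}$. Replacing the edges by the corresponding paths changes $\eta$ by a factor independent of $\epsilon$, because right multiplications are Lipschitz.

Three known results are used.

*Unique Games* [15, 16]. An instance is a bipartite graph with a permutation $\pi_{vw}$ of $[R]$ on each edge, which is satisfied if $\ell_v=\pi_{vw}(\ell_w)$. For every $\delta>0$, there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. Random vertices are drawn as endpoints of a random edge.

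*Noise stability* [27], in the form used in [18]. Let $x$ be uniform in $[q]^R$, and let $x'$ be obtained by resampling each coordinate with probability $\epsilon$. For all $q,\epsilon$ and $\kappa>0$, there are $\tau>0$ and $k$ such that every $F:[q]^R\to[0,1]$ with $\max_i\mathrm{Inf}_i^{\le k}F\le\tau$ satisfies
$$\mathbb E\,F(x)F(x')\le(\mathbb EF)^{2/(2-\epsilon)}+\kappa.\tag{7}$$
Here the Gaussian stability is bounded by hypercontractivity. The low-degree influences $\mathrm{Inf}_i^{\le k}F$ are convex in $F$, are at most $1$, and sum to at most $k$.

*Partitions.* By [28], for every $s\ge1$, $\Gamma$ is covered by $C$ families of sets of diameter at most $Cs$, the sets in each family being $s$-separated. As in [29], thicken all sets by a common radius drawn uniformly in $[0,s/3]$, and assign each point to a set of the first family which contains it. The resulting parts have diameter at most $Cs$. Two points $z,z'$ are separated with probability at most $C\,\mathrm d(z,z')/s$.

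**The network.** Fix $\epsilon\in(0,1)$. Choose $m\ge2$ with $m(2/m)^{2/(2-\epsilon)}\le1/8$, and then a large integer $L\ge1/\epsilon$.

Take $U,h,S,\beta$ from Lemma 2. Let $\Omega\subset U$ be the exponential of a cube, with normalized Haar measure. For $a\in S$ and $1\le t\le L$, choose a measure-preserving map $\phi_{t,a}:\Omega\to\Omega$ which equals $\omega\mapsto\omega h^{t-1}ah^{1-t}$ whenever this product lies in $\Omega$. This is possible because the Haar measure of $U$ is right-invariant. The exceptional set has measure at most $Ce^{-ct}$.

Divide $\Omega$ into $q$ cells of equal measure, so small that $\mathrm d(\omega h^t,\omega'h^t)\le1/L$ for $\omega,\omega'$ in the same cell and $0\le t\le L$. We write $[\omega]$ for the centre of the cell of $\omega$, and identify the centres with $[q]$. Take $\tau,k$ from (7) with $\kappa=1/(8m)$, and a Unique Games instance with $\delta<\min(\epsilon,\tau^2/(16mk))$.

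The nodes are the triples $(w,t,x)$ with $0\le t\le L$ and $x\in[q]^R$. There are two kinds of edges.

- *Walk edges.* Draw $w$, a uniform $x^0\in\Omega^R$, and independent uniform $a_1,\dots,a_L\in S$. Put $x^t=\phi_{t,a_t}(x^{t-1})$ coordinatewise, so that each $x^t$ is uniform. For a uniform $t\in\{1,\dots,L\}$, join $(w,t-1,[x^{t-1}])$ to $(w,t,[x^t])$ with frames $(a_th,1)$. The weight of an edge is its probability.
- *Test edges.* Draw $v$, two independent neighbours $w,w'$, and $x,x'$ as in (7). Join $(w,L,x\circ\pi_{vw})$ to $(w',L,x'\circ\pi_{vw'})$ with frames $(1,1)$. The weight of an edge is its probability divided by $L^2$.

The network has polynomial size and total weight $1+L^{-2}$.

**Completeness.** Given a labelling of value at least $1-\delta$, assign $x_{\ell_w}h^t$ to $(w,t,x)$. A walk edge at level $t$ has residual at most $C/L$, unless coordinate $\ell_w$ is exceptional, in which case the residual is at most $Ct$. Since $\sum_tt^2e^{-ct}<\infty$, the walk edges cost at most $C/L$. A test edge has residual $0$ with probability at least $1-3\epsilon$, and residual at most $CL$ otherwise. Hence $\eta\le C\epsilon$.

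**Soundness.** Suppose that $\eta<b$, where $b$ is a small constant depending only on $(\Gamma,\mathrm d)$. Take a potential of cost less than $2b$. Let $z_t$ be its value at the $t$-th node of a walk, and let $r_t=\mathrm d(z_{t-1}a_th,z_t)$. Put $c_2=1/(5\,\mathrm{Lip}\,\beta)$. Call the walk *light* if $\sum_tr_t\le c_2L$. By the Cauchy–Schwarz and Markov inequalities, this fails with probability at most $C\sqrt b$.

Fix $w$ and $\zeta\in\Gamma$. The variables $Y_t=\beta(\zeta^{-1}z_{t-1}a_th)-\beta(\zeta^{-1}z_{t-1})$ are bounded. By Lemma 2, they have conditional mean at least $1$ given $x^0,a_1,\dots,a_{t-1}$. Since $\beta\ge0$ and $\beta(1)=0$,
$$\sum_tY_t\le\mathrm{Lip}\,\beta\cdot\Big(\mathrm d(\zeta,z_L)+\sum_tr_t\Big).$$
Azuma's inequality therefore gives
$$\mathbb P\big(\text{light and }\mathrm d(\zeta,z_L)\le c_2L\ \big|\ w\big)\le e^{-cL}.\tag{8}$$

Take a random partition of $\Gamma$ as above, with parts of diameter at most $c_2L$. The mean residual of a test edge is at most $L\sqrt{2b}$. So its endpoint values are separated with probability at most $C\sqrt b$. Colour the parts independently and uniformly with $m$ colours.

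Let $p_w(x)$ be the conditional probability that a walk is light, given that it ends at $(w,L,x)$. Let $f_w^\alpha(x)$ equal $p_w(x)$ if the value at this node has colour $\alpha$, and $0$ otherwise. Define
$$F_v^\alpha(x)=\mathbb E_{w\sim v}f_w^\alpha(x\circ\pi_{vw}),\qquad\Sigma_v=\sum_\alpha\mathbb E\,F^\alpha_v(x)F^\alpha_v(x')\le1 .$$
Using $pp'\ge p+p'-1$ on the unseparated test edges, we obtain $\mathbb E\,\Sigma_v\ge1-C\sqrt b$. We fix $b$ so that this is at least $3/4$.

Call $v$ *balanced* if $\mathbb E_xF_v^\alpha\le2/m$ for every $\alpha$. By (8), each part contributes at most $e^{-cL}$ to these means, and the contributions sum to at most $1$. By Chebyshev's inequality over the colours, $v$ is unbalanced with probability at most $m^3e^{-cL}$. We take $L$ large enough for this to be at most $1/4$.

Hence there are a partition and a colouring with $\mathbb E_v[\Sigma_v\mathbf 1_{\text{balanced}}]\ge1/2$. For at least a quarter of the vertices, $v$ is then balanced and $\Sigma_v>1/4$. By (7) and the choice of $m$, each such $v$ has a colour $\alpha$ and a label $\ell_v$ with $\mathrm{Inf}^{\le k}_{\ell_v}F_v^\alpha>\tau$.

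For each $w$, list the coordinates having low-degree influence at least $\tau/2$ on some $f_w^\alpha$. There are at most $2mk/\tau$ of them. By convexity, a fraction at least $\tau/2$ of the neighbours $w$ of such a $v$ have $\pi_{vw}^{-1}(\ell_v)$ in their list. Drawing $\ell_w$ uniformly from the list satisfies an expected fraction at least $\tau^2/(16mk)>\delta$ of the edges.

Thus $\mathrm{Gap}(C\epsilon,b)$ is NP-hard for all small $\epsilon$. ∎

### A.7. Proof of Theorem 2(b)

**Frameworks.** A framework is a graph of joints and bars with prescribed lengths, to be realized in $\mathbb R^d$. We reduce from 3-SAT with a constant gap and three distinct variables per clause [25].

A finite affinely spanning set of *anchors*, containing $0$, is fixed up to isometry by joining all pairs of its points. A joint can be confined to any two given points, by bars to $d$ affinely independent anchors in their bisecting hyperplane.

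Let $p_1,p_2,p_3$ be unit vectors with sum $0$. For each literal and each $k\in\{1,2,3\}$, take a joint confined to $p_k$ (true) or $2p_k$ (false). A bar of length $1$ between two joints with the same $k$ forces opposite values. A bar of length $\sqrt7$ does the same for different $k$. These bars make the six joints of each variable consistent.

For a clause, connect a new joint to the $k$-th joint of its $k$-th literal by a chain of two bars of length $0.95$, for $k=1,2,3$. As $d\ge2$, this is realizable exactly when the three joints lie in a ball of radius $1.9$. The points $2p_1,2p_2,2p_3$ lie in no such ball. If the $k$-th literal is true, the centre $-p_k/2$ works.

Give each clause its own copy of all the bars among its joints and the anchors. In any placement, decode a variable by comparing the distance from its first joint to the anchor $0$ with $3/2$. The clause frameworks are connected and of finitely many types. By compactness, there is $\delta>0$ such that the decoded values satisfy a clause whenever all its lengths are correct within $\delta$. We rescale so that all lengths are at most $1$.

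**Bars.** Let $L$ be a power of $2$. Replace a bar of length $\ell$ by the integer grid in $Q_*=[-2L,2L]^d$. Its edges have frames $(A,1)$, with $A$ the corresponding unit translation. Attach the points $0$ and $(\lfloor\ell L\rfloor,0,\dots,0)$ to the two joints by edges with frame $1$ and weight $1/L$.

Consider $Q_*$ and the cubes $p+[-2^j,2^j]^d$, $1\le2^j\le L$, around the two attachment points $p$. Each of these cubes $Q$, of side $s_Q$, distributes the weight $s_Q/L$ evenly over its edges. The total weight of a bar lies between two positive constants.

If the framework is realizable, dilate it by $L$ and place each grid rigidly. Only the attaching edges have non-zero residuals, and these are bounded. Hence $\eta\le C/L$.

Conversely, take any potential. Let $\psi$ be the piecewise affine interpolation of its translation parts on a grid, and let $e_Q^2$ be the mean squared residual in $Q$. The mean of $\mathrm{dist}^2(\nabla\psi,SO(d))$ over $Q$ is at most $Ce_Q^2$. The rigidity theorem of [19] states that some $R\in SO(d)$ satisfies
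$$\|\nabla\psi-R\|_{L^2(Q)}\le C\,\|\mathrm{dist}(\nabla\psi,SO(d))\|_{L^2(Q)}.$$
By the Poincaré inequality, $\psi$ is within $Cs_Qe_Q$ of a rigid motion $\psi_Q$, in root mean square on $Q$.

For consecutive nested cubes $Q'\subset Q$, it follows that $\|\psi_Q(p)-\psi_{Q'}(p)\|\le Cs_Q(e_Q+e_{Q'})$. For the smallest cube, $\|\psi(p)-\psi_Q(p)\|\le Ce_Q$. Summing along the chain and using Cauchy–Schwarz,
$$\|\psi(p)-\psi_{Q_*}(p)\|\le C\sum_Qs_Qe_Q\le CL\sqrt{\text{cost of the bar}} .$$
The attaching edges obey the same bound. So the translation parts of the joints, divided by $L$, realize each length within $C\sqrt{\text{cost of the bar}}+1/L$.

If $\eta<b$ and $L$ is large, Markov's inequality shows that all but a fraction $Cb/\delta^2$ of the clauses are satisfied. For a small constant $b$, this beats the 3-SAT gap. Thus $\mathrm{Gap}(C/L,b)$ is NP-hard for all large $L$. ∎

## References

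[1] M. Fanuel, J.A.K. Suykens, Deformed Laplacians and spectral ranking in directed networks, arXiv:1511.00492.

[2] A.S. Bandeira, A. Singer, D.A. Spielman, A Cheeger inequality for the graph connection Laplacian, SIAM J. Matrix Anal. Appl. 34 (2013).

[3] J. Hansen, R. Ghrist, Toward a spectral theory of cellular sheaves, J. Appl. Comput. Topol. 3 (2019).

[4] F.M. Guadagnuolo, A. Borgi, D. Thanou, P. Liò, A Bochner–Weitzenböck decomposition for cellular sheaf Laplacians, curvature and neural sheaf diffusion, arXiv:2610.28455.

[5] D.M. Rosen, L. Carlone, A.S. Bandeira, J.J. Leonard, SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group, Int. J. Robot. Res. 38 (2019).

[6] O. Özyeşil, N. Sharon, A. Singer, Synchronization over Cartan motion groups via contraction, arXiv:1612.00059.

[7] K.J. Doherty, D.M. Rosen, J.J. Leonard, Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM, arXiv:2201.03773.

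[8] S. Holmes, Y. Luo, F. Taxpulat, D.M. Rosen, F. Dellaert, FAST-Sync: fast group synchronization for any matrix Lie group, arXiv:2609.38594.

[9] J. Milnor, Curvatures of left invariant metrics on Lie groups, Adv. Math. 21 (1976).

[10] L. Barto, M. Kozik, Robustly solvable constraint satisfaction problems, SIAM J. Comput. 45 (2016).

[11] X. Jiang, L.-H. Lim, Y. Yao, Y. Ye, Statistical ranking and combinatorial Hodge theory, Math. Program. 127 (2011).

[12] A.S. Bandeira, C. Kennedy, A. Singer, Approximating the little Grothendieck problem over the orthogonal and unitary groups, Math. Program. 160 (2016).

[13] Y. Guivarc'h, Croissance polynomiale et périodes des fonctions harmoniques, Bull. Soc. Math. France 101 (1973).

[14] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997).

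[15] S. Khot, On the power of unique 2-prover 1-round games, STOC 2002.

[16] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, September 2026.

[17] A. Eskin, G. Margulis, Recurrence properties of random walks on finite volume homogeneous manifolds, in Random Walks and Geometry, de Gruyter, 2004.

[18] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007).

[19] G. Friesecke, R.D. James, S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, Comm. Pure Appl. Math. 55 (2002).

[20] J.B. Saxe, Embeddability of weighted graphs in k-space is strongly NP-hard, 17th Allerton Conference, 1979.

[21] R.-C. Li, New perturbation bounds for the unitary polar factor, SIAM J. Matrix Anal. Appl. 16 (1995).

[22] A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988).

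[23] G. Hochschild, J.-P. Serre, Cohomology of Lie algebras, Ann. of Math. 57 (1953).

[24] R. Karidi, Geometry of balls in nilpotent Lie groups, Duke Math. J. 74 (1994).

[25] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

[26] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

[27] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010).

[28] J. Higes, I. Peng, Assouad–Nagata dimension of connected Lie groups, arXiv:0910.4569.

[29] A. Naor, L. Silberman, Poincaré inequalities, embeddings, and wild groups, Compos. Math. 147 (2011).
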